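\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diff}{diff}

\title[Inapproximability of corridor maintenance and additive bases]{Inapproximability of railway corridor maintenance and of additive bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the approximability of a problem introduced by Eskandarzadeh, Kalinowski and Waterer, in which maintenance jobs on a two-way railway corridor have to be timed so that few train paths are lost. The problem was known to be NP-complete. We show that it has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, no $n^{c/\log\log\log n}$-approximation under the exponential time hypothesis, and no $n^{o(1)}$-approximation under the gap version of that hypothesis. This holds even if all $n$ jobs have the same duration. We prove the same bounds for finding a smallest additive basis of a set $S$ of $n$ integers, that is, a smallest set $A$ with $S\subseteq A+A$, for which only APX-hardness was known. They also hold for minimising a union of translates, which answers a question of Nicolas and B\"ocker.
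\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Track maintenance and train operations compete for the same infrastructure. No train can pass a section of track while it is being worked on, so every maintenance programme costs capacity. The loss can be reduced by coordination: a train path that has been given up for one job is available, at no further cost, to all other jobs that can be timed to fall along it. It is natural to ask how well an efficient algorithm can do this coordination.

We consider this question in the corridor model of Eskandarzadeh, Kalinowski and Waterer~\cite{EKW}. Trains run in both directions at constant speed and constant headway, each job has a location, a duration and a time window, and the objective is to cancel as few train paths as possible. It is shown in~\cite{EKW} that the problem is NP-complete, and that it is polynomially solvable for one-way traffic, and for short jobs when each path crosses a bounded number of others. The hard instances in~\cite{EKW} are hitting set instances with sets of size three, so they can be approximated within a factor of three. We show that the general problem is much harder. Under the gap exponential time hypothesis, every polynomial time algorithm loses a polynomial factor, even if the jobs differ in nothing but their locations.

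Three lines of research are relevant. The first concerns maintenance in networks. Boland et al.~\cite{BKWZ} schedule arc outages so as to maximise a flow over time. Abed et al.~\cite{Abed} study connectivity objectives, and prove strong inapproximability results for general networks, whereas paths are tractable. The one-way corridor problem is a case of busy time scheduling with unbounded capacity, which was solved by Khandekar et al.~\cite{KSST}. Our network is a single line, and the hardness comes from the interaction of the two directions of travel.

The second line concerns additive bases. As we will see, jobs that differ only in their locations ask for two small sets of integers whose differences cover a given set. Erd\H os and Newman~\cite{EN} studied the smallest set $A$ with $S\subseteq A+A$ for a finite set $S$. Computing it is APX-hard \cite{FFV,BFRV}, the version with differences is NP-hard~\cite{MP}, and deciding whether $S=A+A$ for some $A$ is NP-complete~\cite{AFSW}. Motivated by protein sequencing, Nicolas and B\"ocker~\cite{NB} considered translating given sets of integers so that their union is smallest. They proved APX-hardness, and asked whether a constant ratio can be achieved in polynomial or pseudo-polynomial time. We are not aware of an earlier result that excludes all constant ratios for any of these minimisation problems.

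The third line is the hardness of label cover and of its covering version Min-Rep~\cite{Kortsarz}. We use the PCP theorem and Raz's parallel repetition theorem~\cite{Raz}. We also use Dinur's observation~\cite{Dinur16} that unordered repetition allows a linear number of rounds, from which she derived for label cover the analogue of part~(iv) of our Theorem~\ref{thm:corridor}. These results do not transfer directly. In a corridor all constraints are translations, and if a system of such constraints can be satisfied with one value per variable then it can be solved by propagation. Feige and Reichman~\cite{FR} obtained hard systems of two-variable linear equations by writing one equation for each way of satisfying a constraint, but only a small fraction of their equations can hold simultaneously, while we have to schedule every job. Our main new ingredient is a construction in which a satisfying assignment places many given sets as faces of a common box. We analyse it through collision probabilities, a point of view that is also used by Dinur and Steurer~\cite{DS}.

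In Section~\ref{sec:problem}, we define the problems and state our results. Section~\ref{sec:gap} explains how all the lower bounds follow from one kind of reduction, and introduces an intermediate problem. Its hardness is proved in Section~\ref{sec:construction}, which is the core of the paper. In Section~\ref{sec:corridor}, we embed the intermediate problem in a corridor. In Section~\ref{sec:additive}, we treat additive bases and unions of translates, and deduce that individual time windows are not needed. Section~\ref{sec:conclusion} lists some open problems.

\section{Problem description}\label{sec:problem}

We write $[m]=\{1,\dots,m\}$ and $[0,M)=\{0,\dots,M-1\}$, and $\log$ is the binary logarithm. For sets of integers, $X\pm Y=\{x\pm y:x\in X,\ y\in Y\}$.

In the \emph{maintenance scheduling problem}~\cite{EKW} the corridor is the real interval $[0,L]$. For $i\in[m]$, the up-path $\ell^u_i$ leaves location $0$ and the down-path $\ell^d_i$ leaves location $L$ at time $i\Delta$. Both move at constant speed and reach the other end after time $\delta$. There are $n$ jobs. Each has a release time, a deadline, a processing time and a location, which is a subinterval of the corridor (possibly a point). A schedule runs every job without interruption inside its time window, and jobs may overlap. A path is \emph{cancelled} if it meets the location of a job while that job is running. The set of paths cancelled by one job is its \emph{possession}. The objective is to minimise the number of cancelled paths, and $\OPT$ denotes the optimal value.

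For comparison with our lower bounds, we note that a polynomial ratio is easy to achieve.

\begin{proposition}\label{prop:upper}
The maintenance scheduling problem can be approximated within $2\sqrt{m(1+\ln n)}$ in time polynomial in $m$ and the length of the input.
\end{proposition}
\begin{proof}
Discard the jobs that can be run without cancelling a path. Every possession consists of an interval of up-paths and an interval of down-paths, one of which may be empty. Say that such a pair of intervals covers the jobs that have a possession inside it, and let its weight be its number of paths. Split the paths cancelled by an optimal schedule into maximal intervals, and add an empty interval for each direction. The pairs formed from these intervals cover all jobs, and have total weight at most $\OPT(\OPT+1)\leq2\OPT^2$. The greedy set cover algorithm~\cite{Chvatal} therefore cancels at most $2(1+\ln n)\OPT^2$ paths. It also cancels at most $2m$ paths, and we take the geometric mean of these bounds.
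\end{proof}

We also consider three problems about sets of integers.
\begin{description}
\item[Additive basis] Given a finite set $S$ of positive integers, find a smallest set $A\subseteq\Z$ with $S\subseteq A+A$.
\item[Difference basis] Given such a set $S$, find a smallest set $A\subseteq\Z$ with $S\subseteq A-A$. We denote its size by $\diff(S)$.
\item[Union of translates] Given finite sets $Q_i\subseteq\Z$, $i\in I$, find integers $t_i$ that minimise $\lvert\bigcup_i(Q_i+t_i)\rvert$. This is called \emph{minimum soapy union} in~\cite{NB}.
\end{description}

For $D\geq4$, a \emph{$D$-formula} is a CNF formula in which every clause has between one and three literals, on distinct variables, and every variable occurs in between one and $D$ clauses. We denote the number of clauses by $N$. The formula is \emph{$\gamma$-far} if every assignment violates at least $\gamma N$ clauses. The \emph{exponential time hypothesis} (ETH) implies that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$~\cite{IPZ}. \emph{Gap-ETH} \cite{Dinur16,MR} states that for some $D$ and some $\gamma,\eta>0$, satisfiable $D$-formulas cannot be distinguished from $\gamma$-far ones in time $O(2^{\eta N})$. (The bound on occurrences is no restriction for formulas with linearly many clauses, by~\cite{PY}.) Our reductions are deterministic, so we need these hypotheses only for deterministic algorithms.

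For each problem we specify a size parameter $\sigma$. An algorithm is \emph{efficient} if its running time is polynomial in $\sigma$ and the length of the input.

\begin{theorem}\label{thm:corridor}
The following statements hold for the maintenance scheduling problem with $\sigma=n+m$, even if every job has a point location and processing time $3\Delta/2$.
\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a constant approximation ratio.
\item[(ii)] Unless NP has quasi-polynomial time algorithms, no efficient algorithm has ratio $2^{(\log\sigma)^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$.
\item[(iii)] There is a constant $c>0$ such that, under ETH, no efficient algorithm has ratio $\sigma^{c/\log\log\log\sigma}$.
\item[(iv)] Under Gap-ETH, for every efficient algorithm there is an $\varepsilon>0$ such that its ratio is not $O(\sigma^\varepsilon)$. In particular, the ratio $\sigma^{o(1)}$ cannot be achieved.
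\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:additive}
Statements \textup{(i)--(iv)} hold for the additive basis and difference basis problems with $\sigma=\lvert S\rvert$. They also hold for the union of translates problem, with $\sigma$ the length of the input in unary.
\end{theorem}

The basis instances behind Theorem~\ref{thm:additive} contain large integers, written in binary. At a small cost we can avoid these, and then we can also avoid individual time windows in the corridor.

\begin{theorem}\label{thm:small}
Statements \textup{(ii)} and \textup{(iv)}, and statement \textup{(iii)} with the ratio $\sigma^{c/(\log\log\log\sigma)^2}$, hold for
\begin{enumerate}
\item the additive basis and difference basis problems for sets $S\subseteq[\sigma]$, and
\item the maintenance scheduling problem with $\sigma=n+m$, where all jobs have the same release time, the same deadline and the same processing time.
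\end{enumerate}
\end{theorem}

\section{Gap reductions}\label{sec:gap}

In this section, we state the two published theorems on which our proofs rest, and we reduce our task to the construction of one family of instances.

\begin{theorem}[Quasi-linear PCP theorem \cite{BS,Dinur07}, with \cite{PY}]\label{thm:pcp}
There are constants $D$, $\gamma>0$ and $c_0$, and a polynomial time algorithm that maps a 3SAT formula with $N_0$ clauses to a $D$-formula with $O(N_0\log^{c_0}N_0)$ clauses. The output is satisfiable if the input is satisfiable, and $\gamma$-far otherwise.
\end{theorem}

In a \emph{game}, a referee draws a pair of questions from a known distribution and gives one to each of two players. The players answer without communicating, and a predicate of the questions and answers decides whether they win. The \emph{value} is the maximum winning probability. In the $r$-fold repetition, $r$ pairs are drawn independently, each player sees all of their own questions, and all $r$ rounds have to be won.

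\begin{theorem}[Raz \cite{Raz}]\label{thm:raz}
For every $\varepsilon>0$ there is a rational $\omega\in(0,1)$ with the following property. If a game with at most eight possible answers to each question has value at most $1-\varepsilon$, then for every $r$ its $r$-fold repetition has value at most $\omega^r$.
\end{theorem}

\begin{definition}\label{def:gap}
Let $a\in\{1,2\}$. A minimisation problem has a \emph{gap reduction of order $a$} if for all $D$ and $\gamma>0$ there are constants $K_0\geq2$, $\kappa>0$ and an algorithm as follows. Given a $D$-formula and an integer $k$ with $K_0\leq k\leq N/K_0$, it runs in time $2^{O(k\log^a(N/k))}$, and outputs a number $\theta>0$ and an instance with $2^k\leq\sigma\leq2^{O(k\log^a(N/k))}$. If the formula is satisfiable then $\OPT\leq\theta$, and if it is $\gamma$-far then $\OPT>2^{\kappa k}\theta$.
\end{definition}

\begin{lemma}\label{lem:parameters}
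A gap reduction of order $a$ implies \textup{(ii)}, \textup{(iv)}, and \textup{(iii)} with the ratio $\sigma^{c/(\log\log\log\sigma)^a}$. If $a=1$ then it also implies \textup{(i)}.
\end{lemma}
\begin{proof}
An efficient algorithm whose ratio on the constructed instance is at most $2^{\kappa k}$ distinguishes the two cases in time $2^{O(k\log^a(N/k))}$. We may assume that $N$ is large. For (i)--(iii) we start from Theorem~\ref{thm:pcp}.

For (i), let $k$ be a large constant. For (ii), let $k=\lceil(\log N)^{a/\varepsilon}\rceil$. The running time is quasi-polynomial, and $\log\sigma=O(k^{1+\varepsilon})$, so that $(\log\sigma)^{1-\varepsilon}=o(k)$.

For (iii), let $k=\lceil N/\log^{c_0+1}N\rceil$. Then $\log\sigma$ and the logarithm of the running time are $O(k(\log\log N)^a)=o(N_0)$. From $\sigma\geq2^k$ we get $\log\log\log\sigma\geq\frac12\log\log N$. Hence $\sigma^{c/(\log\log\log\sigma)^a}\leq2^{\kappa k}$ for a constant $c>0$ that depends only on the reduction.

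For (iv), take $D$, $\gamma$ and $\eta$ from Gap-ETH, and let $k=\lfloor N/t\rfloor$ for a constant $t$. The running time is $2^{O(N(\log t)^a/t)}$, which is at most $2^{\eta N}$ if $t$ is large. For this $t$ we have $\log\sigma=O(k)$, so $2^{\kappa k}\geq\sigma^{2\varepsilon}$ for some constant $\varepsilon>0$.
\end{proof}

All our gap reductions pass through the following structure.

\begin{definition}\label{def:system}
A \emph{translation system} is a bipartite graph with parts $I$ and $J$, together with a finite non-empty set $Z_{ij}\subseteq\Z$ for every edge $ij$. Its \emph{triples} are the $(i,j,z)$ such that $ij$ is an edge and $z\in Z_{ij}$. A choice of \emph{lists} consists of finite sets $X_i,Y_j\subseteq\Z$ for $i\in I$ and $j\in J$. The edge $ij$ is \emph{served} if $Z_{ij}\subseteq Y_j-X_i$. The \emph{cost} of the lists is $\sum_i\lvert X_i\rvert+\sum_j\lvert Y_j\rvert$ plus the number of edges that are not served.
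\end{definition}

\begin{proposition}\label{prop:system}
For all $D$ and $\gamma>0$ there are constants $K\geq2$ and $\beta\in(0,1/2)$ with the following property. Given a $D$-formula and an integer $1\leq k\leq N/K$, one can construct in time $(N/k)^{O(k)}$ a translation system and positive integers $M$ and $T$ such that the following hold.
\begin{enumerate}
\item[(a)] $M=2^{O(k)}$, and $T=(N/k)^{O(k)}$ is a multiple of $2^kM$. Moreover $T\leq\lvert I\rvert\leq2T$, $\lvert J\rvert\leq2T$, and $Z_{ij}\subseteq[0,M)$ for all edges. Every vertex occurs in at least one and at most $2^{O(k)}$ triples.
\item[(b)] If the formula is satisfiable, then there are $x_i\in[0,M)$ and $Y_j\subseteq[0,M)$ with $\sum_j\lvert Y_j\rvert\leq2T$ and $x_i+Z_{ij}\subseteq Y_j$ for every edge $ij$.
\item[(c)] If the formula is $\gamma$-far, then every choice of lists has cost greater than $gT$, where $g=e^{\beta k}/11$.
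\end{enumerate}
\end{proposition}

\section{A hard translation system}\label{sec:construction}

In this section, we prove Proposition~\ref{prop:system}. Let $\omega$ be given by Theorem~\ref{thm:raz} for $\varepsilon=\gamma/7$, and set
\[
\lambda=\frac{1-\omega}{14},\qquad \beta=\lambda^2,\qquad b=\lceil1/\beta\rceil,\qquad K=\lceil49D/\beta\rceil,\qquad M=b^{Kk}.
\]

\subsection{A game on differences}\label{subsec:game}

Let $V$ be the set of variables, so that $\lvert V\rvert\leq3N$, and let $\var(C)$ be the set of variables of a clause $C$. A vector indexed by a subset of $V$ is regarded as an element of $\Z^V$ by padding it with zeros.

We define a digraph with two nodes $v^0,v^1$ for every variable and two nodes $C^0,C^1$ for every clause. Put $\var(v^0)=\var(v^1)=\{v\}$ and $\var(C^0)=\var(C^1)=\var(C)$. Every clause $C$ has the following arcs $e$, each with a set $Z_e\subseteq\{0,1\}^{\var(C)}$:
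\begin{itemize}
\item the arc $C^0\to C^1$, where $Z_e$ is the set of assignments that satisfy $C$;
\item for $v\in\var(C)$, the arc $v^1\to C^1$, where $Z_e=\{z\in\{0,1\}^{\var(C)}:z(v)=0\}$;
\item for $v\in\var(C)$, the arc $C^0\to v^0$, where $Z_e=\{0\}$.
\end{itemize}
Let $E$ be the set of arcs. Then $3N\leq\lvert E\rvert\leq7N$ and $1\leq\lvert Z_e\rvert\leq7$. Every node is incident with at most $D$ arcs, and no node is both a head and a tail.

For an assignment $\alpha\in\{0,1\}^V$, let $\xi(a)\in\Z^V$ be the restriction of $\alpha$ to $\var(a)$ if the node $a$ has superscript $1$, and let $\xi(a)=0$ otherwise. If $\alpha$ satisfies the formula then
\begin{equation}\label{eq:honest}
\xi(\head e)-\xi(\tail e)\in Z_e\qquad\text{for all }e\in E.
\end{equation}

In the \emph{difference game}, the referee draws $e\in E$ uniformly, and sends its tail $a$ to the first player and its head $a'$ to the second. They answer with vectors $f_a\in\mathbb F_2^{\var(a)}$ and $f_{a'}\in\mathbb F_2^{\var(a')}$. They win if there is a $z\in Z_e$ with
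\[
f_{a'}(v)-f_a(v)\equiv z(v)\pmod 2\qquad\text{for all }v\in\var(a)\cap\var(a').
\]

\begin{lemma}\label{lem:game}
If the formula is $\gamma$-far, then the $r$-fold repetition of the difference game has value at most $\omega^r$.
\end{lemma}
\begin{proof}
Consider deterministic strategies for one round, and put $\alpha(v)=f_{v^1}(v)-f_{v^0}(v)\in\mathbb F_2$. Suppose that the players win on all arcs of a clause $C$. Then $f_{C^1}(v)=f_{v^1}(v)$ and $f_{C^0}(v)=f_{v^0}(v)$ for $v\in\var(C)$, and $f_{C^1}-f_{C^0}$ satisfies $C$. So $\alpha$ satisfies $C$. The players therefore lose on at least $\gamma N$ arcs, the value is at most $1-\gamma/7$, and Theorem~\ref{thm:raz} applies.
\end{proof}

\subsection{Boxes and their faces}\label{subsec:boxes}

We colour the variables by a map $\chi:V\to[0,Kk)$. Going through them one by one, we give each a least used colour among those not already taken by a variable that shares a clause with it. At most $2D\leq Kk/2$ colours are forbidden. So every colour is used at most $6N/(Kk)+1\leq7N/(Kk)$ times, and the variables of a clause have distinct colours. The colours serve as digit positions for the homomorphism
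\[
\varphi:\Z^V\to\Z,\qquad\varphi(z)=\sum_{v\in V}z(v)\,b^{\chi(v)}.
\]

Two arcs are \emph{in conflict} if some colour occurs in the clauses of both. This includes the case that the arcs are equal or share a node. An arc is in conflict with at most $3\cdot\frac{7N}{Kk}\cdot D\cdot7\leq\beta\lvert E\rvert/k$ arcs. If $e_1,\dots,e_k$ are drawn independently and uniformly from $E$, and $\mathcal G$ is the event that no two of them are in conflict, then
\begin{equation}\label{eq:conflict}
\Pr[\mathcal G]\geq(1-\beta)^k.
\end{equation}

Let $W$ be the family of $k$-element sets of arcs without a conflict. Then $\lvert W\rvert\leq\binom{7N}{k}=(N/k)^{O(k)}$. A \emph{selection} of $w\in W$ is a set $u$ of $k$ nodes consisting of one end of each arc in $w$. Let $U$ be the family of all selections. A set $u\in U$ does not record from which $w$ it was selected, and it is a selection of at most $D^k$ members of $W$. For a selection $u$ of $w$, we define
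\[
Z(u,w)=\sum_{e\in w:\ \tail e\in u}\varphi(Z_e),\qquad\qquad\mu(w)=\prod_{e\in w}\lvert Z_e\rvert\leq7^k,
\]
where the first expression is a sum of sets and the empty sum is $\{0\}$. The arcs of $w$ use disjoint digit positions. Hence $Z(u,w)\subseteq[0,M)$, and $\lvert Z(u,w)\rvert$ is the product of the sizes of its summands.

\begin{lemma}\label{lem:box}
If the formula is satisfiable, then there are $x_u\in[0,M)$ for $u\in U$ and $Y_w\subseteq[0,M)$ for $w\in W$, such that $\lvert Y_w\rvert\leq\mu(w)$ and $x_u+Z(u,w)\subseteq Y_w$ whenever $u$ is a selection of $w$.
\end{lemma}
\begin{proof}
Take $\xi$ as in~\eqref{eq:honest}, and put
\[
x_u=\sum_{a\in u}\varphi(\xi(a)),\qquad Y_w=\sum_{e\in w}\bigl(\varphi(\xi(\tail e))+\varphi(Z_e)\bigr).
\]
All base-$b$ digits are at most $2$, so these integers lie in $[0,M)$. If $u$ contains the tail of $e$, then $e$ contributes the same summand to $x_u+Z(u,w)$ as to $Y_w$. If $u$ contains the head, then $e$ contributes $\varphi(\xi(\head e))$, which is an element of that summand by~\eqref{eq:honest}.
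\end{proof}

We think of $Y_w$ as a box, and of the sets $x_u+Z(u,w)$ as its faces. We will show that for a $\gamma$-far formula no set that is only moderately larger than the box can contain much of these sets. Let $\pi$ be the following distribution on pairs $(u,w)$. Choose $w\in W$ uniformly, and for each of its arcs independently select the head with probability $\lambda$ and the tail otherwise.

Heads are rare for the following reason. Two independent selections $u,u'$ of $w$ have about $\lambda k$ arcs on which $u$ takes the tail and $u'$ takes the head. For their translated sets to meet, they essentially have to win the difference game on all these arcs. The overlap can be unusually large only because of arcs on which both take the head, and there are only about $\lambda^2k$ of those.

\begin{lemma}\label{lem:collision}
Suppose that the formula is $\gamma$-far. Let $x_u$, $u\in U$, be arbitrary integers, and let $Y_w\subseteq\Z$ satisfy $\lvert Y_w\rvert\leq\theta\mu(w)$ for all $w\in W$. Then
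\[
\E_{(u,w)\sim\pi}\,\frac{\lvert(x_u+Z(u,w))\cap Y_w\rvert}{\lvert Z(u,w)\rvert}\leq\sqrt{\theta e^{-3\beta k}}.
\]
\end{lemma}
\begin{proof}
For fixed $w$, let $\nu_w$ be the distribution of $x_u+z$, where $u$ is drawn from $\pi$ conditioned on $w$, and $z$ is uniform in $Z(u,w)$. By the Cauchy--Schwarz inequality the left-hand side is
\[
\E_w\,\nu_w(Y_w)\leq\sqrt{\theta\,\Psi},\qquad\text{where}\quad\Psi=\E_w\Bigl[\mu(w)\sum_y\nu_w(y)^2\Bigr].
\]
So it suffices to prove $\Psi\leq e^{-3\beta k}$.

Draw $e_1,\dots,e_k$ independently and uniformly from $E$. Independently draw $H,H'\subseteq[k]$, each containing every index independently with probability $\lambda$. Let $w=\{e_1,\dots,e_k\}$, let $u$ consist of the heads of the $e_i$ with $i\in H$ and the tails of the others, and define $u'$ in the same way from $H'$. Conditioned on $\mathcal G$, the set $w$ is uniform in $W$, and $u,u'$ are two independent random selections of it. Therefore
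\begin{equation}\label{eq:psi}
\Psi=\E\left[\frac{\mu(w)\,\lvert P\rvert}{\lvert Z(u,w)\rvert\,\lvert Z(u',w)\rvert}\ \middle|\ \mathcal G\right],
\end{equation}
where $P=(x_u+Z(u,w))\cap(x_{u'}+Z(u',w))$.

\emph{Step 1: the size of $P$.} Suppose that $\mathcal G$ holds. Every $y\in P$ has the form
\begin{equation}\label{eq:y}
y=x_u+\sum_{i=1}^k\varphi(z_i)=x_{u'}+\sum_{i=1}^k\varphi(z'_i),
\end{equation}
where $z_i\in Z_{e_i}$ for $i\notin H$ and $z_i=0$ for $i\in H$, and likewise for $z_i'$ and $H'$. Thus $\sum_i\varphi(z_i-z_i')=x_{u'}-x_u$. Since $b\geq3$, an integer has at most one base-$b$ expansion with digits in $\{-1,0,1\}$. So the vectors $z_i-z'_i$ do not depend on $y$. This determines $z_i$ for all $i\in H\cup H'$, and hence $\lvert P\rvert\leq\prod_{i\notin H\cup H'}\lvert Z_{e_i}\rvert$. Comparing the factors index by index, we obtain
\begin{equation}\label{eq:size}
\frac{\mu(w)\,\lvert P\rvert}{\lvert Z(u,w)\rvert\,\lvert Z(u',w)\rvert}\leq\prod_{i\in H\cap H'}\lvert Z_{e_i}\rvert\leq7^{\lvert H\cap H'\rvert}.
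\end{equation}

\emph{Step 2: the probability that $P$ is non-empty.} We claim that for fixed $H$ and $H'$,
\begin{equation}\label{eq:meet}
\Pr[\mathcal G\text{ and }P\neq\emptyset]\leq(1-\beta)^{-3k}\,\omega^{\lvert H'\setminus H\rvert}.
\end{equation}
We describe a strategy for the repeated difference game whose rounds are indexed by $H'\setminus H$, with arcs $e_i$ drawn by the referee. The players use shared randomness, which does not increase the value, to draw the other arcs $e_i$ and a uniform $t\in[0,M)$. The first player receives tails and so knows $u$. The second receives heads and so knows $u'$. For a question $a$ and $v\in\var(a)$, the first player answers with the parity of digit number $\chi(v)$ of $x_u+t$. The second player does the same with $x_{u'}+t$. Here digit number $c$ of an integer $y$ is $\lfloor y/b^c\rfloor\bmod b$. A player whose set is not in $U$ answers arbitrarily.

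Fix arcs for which $\mathcal G$ holds and $P\neq\emptyset$, and fix $y\in P$, written as in~\eqref{eq:y}. The digits of $y+t$ in positions $0,\dots,Kk-1$ are independent and uniform. With probability at least $(1-1/b)^{3k}\geq(1-\beta)^{3k}$, they are non-zero in all the at most $3k$ positions used by the clauses of $w$. In that case no borrowing occurs when $\sum_i\varphi(z_i)$ or $\sum_i\varphi(z'_i)$ is subtracted from $y+t$. For $i\in H'\setminus H$ we have $z_i\in Z_{e_i}$ and $z'_i=0$. So for every variable $v$ in the clause of $e_i$, digit number $\chi(v)$ of $x_{u'}+t$ exceeds that of $x_u+t$ by exactly $z_i(v)$. The players then win all rounds, and~\eqref{eq:meet} follows from Lemma~\ref{lem:game}.

\emph{Step 3: averaging over $H$ and $H'$.} Using $1-\omega=14\lambda$ and $\lambda\leq1/14$, we have
\[
\E\bigl[7^{\lvert H\cap H'\rvert}\omega^{\lvert H'\setminus H\rvert}\bigr]=\bigl(1+6\lambda^2-\lambda(1-\lambda)(1-\omega)\bigr)^k\leq(1-7\beta)^k\leq(1-\beta)^{7k}.
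\]
Together with \eqref{eq:conflict}, \eqref{eq:psi}, \eqref{eq:size} and \eqref{eq:meet}, this gives
\[
\Psi\leq(1-\beta)^{-k}(1-\beta)^{-3k}(1-\beta)^{7k}\leq e^{-3\beta k}.\qedhere
\]
\end{proof}

\subsection{Balancing the two sides}\label{subsec:copies}

It remains to replace the probabilities by multiplicities, in such a way that both sides contribute about equally to the cost.

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Put $T=14^kM\lvert W\rvert$, and let $\pi(u)$ be the marginal probability of $u$. Let $I$ contain $n_u$ copies of each $u\in U$, and let $J$ contain $n_w$ copies of each $w\in W$, where
\[
n_u=\lceil T\pi(u)\rceil,\qquad n_w=\left\lceil\frac{T}{\lvert W\rvert\mu(w)}\right\rceil.
\]
Whenever $u$ is a selection of $w$, join every copy $i$ of $u$ to every copy $j$ of $w$, and put $Z_{ij}=Z(u,w)$. All this can be computed in time $(N/k)^{O(k)}$.

From $\lvert U\rvert\leq2^k\lvert W\rvert\leq T$ we get $T\leq\lvert I\rvert\leq2T$. Also,
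\[
\lvert J\rvert\leq\sum_wn_w\mu(w)\leq T+7^k\lvert W\rvert\leq2T.
\]
Since $\pi(u)\leq D^k/\lvert W\rvert$, all multiplicities are $2^{O(k)}$, and so every vertex occurs in $2^{O(k)}$ triples. This proves~(a). For~(b), give every copy the integer or the set provided by Lemma~\ref{lem:box}.

For~(c), suppose that the formula is $\gamma$-far and that some lists have cost at most $gT$. Independently choose a uniform copy $i(u)$ of every $u$ and a uniform copy $j(w)$ of every $w$, and then draw $(u,w)\sim\pi$. We have
\[
\E\,\lvert X_{i(u)}\rvert\leq\frac1T\sum_i\lvert X_i\rvert\leq g,\qquad\E\,\frac{\lvert Y_{j(w)}\rvert}{\mu(w)}\leq\frac1T\sum_j\lvert Y_j\rvert\leq g.
\]
A given edge between copies of $u$ and $w$ is drawn with probability
\[
\frac{\pi(u,w)}{n_un_w}\leq\frac{7^k\lvert W\rvert}{T^2}\leq\frac1{2^kT}.
\]
So the edge drawn is unserved with probability at most $g/2^k\leq1/4$. Call $(u,w)$ \emph{good} if the edge $i(u)j(w)$ is served, $\lvert X_{i(u)}\rvert\leq4g$ and $\lvert Y_{j(w)}\rvert\leq4g\mu(w)$. By Markov's inequality we can fix the copies so that the good pairs have $\pi$-probability at least $1/4$.

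Let $Y_w=Y_{j(w)}$ if this set has at most $4g\mu(w)$ elements, and $Y_w=\emptyset$ otherwise. Choose $x_u$ uniformly from $X_{i(u)}$, or put $x_u=0$ if this list is empty. If $(u,w)$ is good and $z\in Z(u,w)$, then $x_u+z\in Y_w$ with probability at least $1/(4g)$. For some choice of the $x_u$ the expectation in Lemma~\ref{lem:collision} is therefore at least $1/(16g)$. With $\theta=4g$ the lemma gives $e^{3\beta k}\leq1024g^3$. This contradicts $e^{3\beta k}=1331g^3$.
\end{proof}

\section{Embedding the system in a corridor}\label{sec:corridor}

In this section, we let $\Delta=1$ and $\delta=L$. For an integer $c$ with $\lvert c\rvert\leq L$, a \emph{job with offset $c$} is a job with processing time $3/2$ at the point $(L+c)/2$. Its \emph{crossing times} are the numbers $t_c(x)=x+(L+c)/2$ for $x\in\Z$.

\begin{lemma}\label{lem:crossing}
Consider a job with offset $c$, and assume that $x,x+c\in[m]$ whenever $t_c(x)$ lies in its time window. In every schedule, the job cancels both $\ell^u_x$ and $\ell^d_{x+c}$ for some such $x$. If it starts at time $t_c(x)-3/4$, then it cancels exactly these two paths.
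\end{lemma}
\begin{proof}
The path $\ell^u_x$ is at location $l$ at time $x+l$, and $\ell^d_y$ is there at time $y+L-l$. So trains pass the location of the job only at crossing times, and the paths that pass at time $t_c(x)$ are $\ell^u_x$ and $\ell^d_{x+c}$. Every time interval of length $3/2$ has a crossing time in its interior, and the interval centred at $t_c(x)$ contains no other crossing time.
\end{proof}

\begin{example}
Nine jobs with offsets $1,\dots,9$ and wide time windows can be scheduled by cancelling the six paths $\ell^u_1,\ell^u_2,\ell^u_3,\ell^d_4,\ell^d_7,\ell^d_{10}$, because $\{4,7,10\}-\{1,2,3\}=[9]$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:corridor}]
Take the system from Proposition~\ref{prop:system}, number each of $I$ and $J$ consecutively from $1$, and put $m=L=2M(2T+1)$. For every triple $(i,j,z)$ create a job with offset $c=2M(j-i)+z$, release time $t_c(2Mi)-3/4$ and deadline $t_c(2Mi+M-1)+3/4$. The crossing times in its window correspond to the pairs
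\[
\bigl\{\ell^u_{2Mi+x},\ \ell^d_{2Mj+x+z}\bigr\},\qquad x\in[0,M),
\]
and all these indices lie in $[m]$.

If the formula is satisfiable, we take $x=x_i$ for this job. By Lemma~\ref{lem:crossing} and~(b), at most $\lvert I\rvert+\sum_j\lvert Y_j\rvert\leq4T$ paths are cancelled. Conversely, for any schedule let
\begin{align*}
X_i&=\{x\in[0,M):\ell^u_{2Mi+x}\text{ is cancelled}\},\\
Y_j&=\{y\in[0,2M):\ell^d_{2Mj+y}\text{ is cancelled}\}.
\end{align*}
By Lemma~\ref{lem:crossing} these lists serve every edge. Distinct list entries correspond to distinct paths, so the cost is at most the number of cancelled paths. For a $\gamma$-far formula, (c) gives $\OPT>gT$.

We have $2^k\leq n+m\leq(N/k)^{O(k)}$, and the gap $g/4$ is $2^{\Omega(k)}$ for large $k$. This is a gap reduction of order $1$, and Lemma~\ref{lem:parameters} completes the proof.
\end{proof}

\section{Additive bases and unions of translates}\label{sec:additive}

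In Section~\ref{sec:corridor}, the time windows tied every cancelled path to one vertex of the translation system. In the additive problems there are no windows, and one integer may be used on behalf of many vertices. In this section, we show that this freedom is of little help.

\subsection{Additive and difference bases}\label{subsec:bases}

We need a variant of the edge-isoperimetric inequality for the hypercube. The usual inequality is applied in a similar way to locally decodable codes in~\cite{GKST}. It would give a bound in terms of the number of vertices, which is too weak for statement~(i).

\begin{lemma}\label{lem:cube}
Let $G$ be a finite subgraph of a hypercube with at most $d$ edges in each direction, where $d\geq1$. Then $G$ has an orientation in which all out-degrees are at most $2\log d+6$.
\end{lemma}
\begin{proof}
Split the vertex set according to a coordinate on which it is not constant, and continue with the parts until only single vertices remain. The edges cut by one split form a matching in one direction. If the smaller part has $s$ vertices then there are at most $\min\{s,d\}$ such edges, and we pay for them by charging $\min\{1,d/s\}$ to each vertex of the smaller part. Between two successive charges to a vertex, $s$ drops by a factor of at least two. So its charges with $s\leq d$ add up to at most $\log d+1$, and those with $s>d$ add up to at most $2$.

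Hence the average degree of $G$ is at most $2\log d+6$, and the same is true for every subgraph. We repeatedly remove a vertex of minimum degree, and direct its remaining edges away from it.
\end{proof}

Take the system from Proposition~\ref{prop:system}, and now number its vertices so that $I$ and $J$ partition $[\lvert I\rvert+\lvert J\rvert]$. Let $n$ be the number of triples, let $d=2^{O(k)}$ be the maximum number of triples at a vertex, and put
\begin{equation}\label{eq:S}
\Theta=nM+1,\qquad S=\{\Theta^i+\Theta^j+z:(i,j,z)\text{ is a triple}\}.
\end{equation}
Then $\lvert S\rvert=n$ and $2^k\leq n\leq(N/k)^{O(k)}$, and the elements of $S$ have $(N/k)^{O(k)}$ bits.

\begin{lemma}\label{lem:basis}
If the formula is satisfiable, then $S\subseteq X+Y$ for sets $X,Y$ of positive integers with $\lvert X\rvert,\lvert Y\rvert\leq2T$. If it is $\gamma$-far, then $\diff(S)=\Omega(gT/k^2)$.
\end{lemma}
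\begin{proof}
For the first statement, use~(b) and take $X=\{\Theta^i-x_i:i\in I\}$ and $Y=\bigcup_j(\Theta^j+Y_j)$.

For the second, let $S\subseteq A-A$. For every triple choose $a^-,a^+\in A$ with
\[
a^+-a^-=\Theta^i+\Theta^j+z,
\]
and join $a^-$ and $a^+$ by an edge labelled with this triple. We obtain a graph $\Gamma$ on $A$ with $n$ edges. Adding the equations around a cycle, with the appropriate signs, gives $c_0+\sum_{v\in I\cup J}c_v\Theta^v=0$. Here $c_v$ is the signed number of edges on the cycle whose triple contains the vertex $v$, and $c_0$ is a signed sum of values $z$. All coefficients are smaller than $\Theta$ in absolute value, so they all vanish. In particular, every $i\in I$ occurs an even number of times on every cycle.

It follows that there is a map $f:A\to\mathbb F_2^I$ such that the images of the two ends of an edge with label $(i,j,z)$ differ exactly in coordinate $i$. The image of $\Gamma$ is a subgraph of the hypercube with at most $d$ edges in each direction. Orient it by Lemma~\ref{lem:cube}, and let $\Lambda(a)\subseteq I$ be the set of directions of the edges leaving $f(a)$. Then $\lvert\Lambda(a)\rvert\leq h:=2\log d+6$, and $i\in\Lambda(a^-)\cup\Lambda(a^+)$ for every triple. In the same way we find sets $\Lambda'(a)\subseteq J$ of size at most $h$ with $j\in\Lambda'(a^-)\cup\Lambda'(a^+)$ for every triple. Define lists by
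\[
X_i=\{\Theta^i\pm a:a\in A,\ i\in\Lambda(a)\},\qquad Y_j=\{-\Theta^j\pm a:a\in A,\ j\in\Lambda'(a)\}.
\]
Their total size is at most $4h\lvert A\rvert$.

At most $h^2\lvert A\rvert$ edges $ij$ of the translation system satisfy $(i,j)\in\Lambda(a)\times\Lambda'(a)$ for some $a\in A$. Let $ij$ be any other edge, and let $z\in Z_{ij}$. There are two cases for the triple $(i,j,z)$.
\begin{description}
\item[Case 1] $i\in\Lambda(a^-)$ and $j\in\Lambda'(a^+)$. Then $z=(-\Theta^j+a^+)-(\Theta^i+a^-)$.
\item[Case 2] $i\in\Lambda(a^+)$ and $j\in\Lambda'(a^-)$. Then $z=(-\Theta^j-a^-)-(\Theta^i-a^+)$.
\end{description}
In both cases $z\in Y_j-X_i$, so the edge $ij$ is served. Now~(c) gives $(h^2+4h)\lvert A\rvert>gT$, and $h=O(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive} for bases]
If $S\subseteq X+Y$, then $X\cup Y$ is an additive basis and $(-X)\cup Y$ is a difference basis. If $A$ is an additive basis, then $A\cup(-A)$ is a difference basis. By Lemma~\ref{lem:basis}, both optima are at most $4T$ for a satisfiable formula, and $\Omega(gT/k^2)$ for a $\gamma$-far one. This is a gap reduction of order $1$, and we apply Lemma~\ref{lem:parameters}.
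\end{proof}

The same proof covers the version in~\cite{FFV}, where $A$ consists of positive integers and $S\subseteq A\cup(A+A)$. Indeed, $X\cup Y$ is such a set, and for any such set $A\cup(-A)\cup\{0\}$ is a difference basis.

\subsection{Unions of translates}\label{subsec:union}

Here every set is translated as a whole, so we can restrict its translation by attaching an anchor to it. As in~\cite{NB}, the anchor is built from a Sidon set.

\begin{proof}[Proof of Theorem~\ref{thm:additive} for unions of translates]
Take the system from Proposition~\ref{prop:system}, with $J$ numbered consecutively from $1$. Let $s=T/M$, which is a multiple of $2^k$, and let $B=\{a+2sa^2:a\in[s]\}$. The sum of the two elements of $B$ given by $a$ and $a'$ determines $a+a'$ and $a^2+a'^2$, and hence $\{a,a'\}$. So every non-zero integer is a difference of two elements of $B$ in at most one way. The anchor is
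\[
R=\{Mp+x:p\in B,\ x\in[0,M)\},
\]
and it has $T$ elements. If $\lvert t\rvert\geq M$ and $Mp+x=Mp'+x'+t$, then $p-p'$ is one of at most two non-zero integers. Therefore
\begin{equation}\label{eq:anchor}
\lvert R\cap(R+t)\rvert\leq2M\qquad\text{for }\lvert t\rvert\geq M.
\end{equation}
For $i\in I$, let $Q_i=R\cup\{3Mj+z:(i,j,z)\text{ is a triple}\}$. The unary length of this instance is between $T$ and $T^{O(1)}$.

If the formula is satisfiable, take $t_i=x_i$. The union is contained in
\[
(R+[0,M))\cup\bigcup_j(3Mj+Y_j),
\]
which has at most $4T$ elements.

Now let the formula be $\gamma$-far, let $k$ be so large that $g\geq4$, and let $Y=\bigcup_i(Q_i+t_i)$ for arbitrary integers $t_i$. Choose a maximal subset $\{\tau_1,\dots,\tau_r\}$ of the $t_i$ with pairwise distances at least $M$.
\begin{description}
\item[Case 1] $r\geq\sqrt g$. Put $r'=\min\{r,s/2\}$, and note that $r'\geq\sqrt g$. By~\eqref{eq:anchor}, the union of $r'$ of the sets $R+\tau_p$ has at least $r'T-r'(r'-1)M\geq r'T/2$ elements.
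\item[Case 2] $r<\sqrt g$. For each $i$ write $t_i=\tau_p+x_i$ with $p\in[r]$ and $\lvert x_i\rvert<M$. Let $X_i=\{x_i\}$, and let $Y_j$ be the set of integers $y$ with $-M<y<2M$ such that $3Mj+y+\tau_p\in Y$ for some $p\in[r]$. These lists serve every edge, and their cost is at most $2T+r\lvert Y\rvert$. By~(c), $\lvert Y\rvert>(g-2)T/\sqrt g$.
\end{description}
In both cases $\lvert Y\rvert\geq\sqrt g\,T/2$. This is a gap reduction of order $1$, and we apply Lemma~\ref{lem:parameters}.
\end{proof}

\subsection{Small integers and a common time window}\label{subsec:small}

We shrink the elements of $S$ by reducing them modulo a prime. To lift a solution back to the integers, we cut it into pieces of small radius with the ball growing technique of Awerbuch~\cite{Awerbuch}.

\begin{lemma}\label{lem:hash}
Let $S$ be a set of $n\geq2$ positive integers with at most $l$ bits each, and let $\rho$ be a positive integer. In time $(nl)^{O(\rho)}$ one can find an integer $Q$ with $n\leq Q\leq(nl)^{O(\rho)}$ and a set $S'\subseteq[Q]$ with the following properties.
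\begin{enumerate}
\item If $S\subseteq X+Y$, then $S'\subseteq X'+Y'$ for some $X',Y'\subseteq[Q]$ with $\lvert X'\rvert\leq\lvert X\rvert$ and $\lvert Y'\rvert\leq2\lvert Y\rvert$.
\item $\diff(S)\leq(2n)^{1/\rho}\diff(S')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call an integer \emph{short} if it is a signed sum of at most $2\rho+1$ elements of $S$, with repetitions allowed. There are at most $(2n+1)^{2\rho+1}$ short integers, and each non-zero one has at most $l+2\rho+1$ prime factors. By exhaustive search we find a prime $q\leq(nl)^{O(\rho)}$ that divides no non-zero short integer. The elements of $S$ are distinct modulo $q$, so $q\geq n$. Let $\bar x\in[q]$ be the residue of $x$, and put $Q=2q$ and $S'=\{q+\bar c:c\in S\}$. The first property holds with $X'=\{\bar x:x\in X\}$ and $Y'=\{\bar y,\,\bar y+q:y\in Y\}$.

For the second, let $A'$ be a smallest difference basis of $S'$, so that $\lvert A'\rvert\leq2n$. Form a graph on $A'$ that has, for each $c\in S$, one edge $a^-a^+$ with label $c$ and $a^+-a^-\equiv c\pmod q$. Pick a vertex $o$, and let $B_r$ be the ball of radius $r$ around it. There is an $r$ with $0\leq r<\rho$ and $\lvert B_{r+1}\rvert\leq(2n)^{1/\rho}\lvert B_r\rvert$, since otherwise $\lvert B_\rho\rvert>2n$.

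For $a\in B_{r+1}$, let $\psi(a)$ be the signed sum of the labels on a shortest path from $o$ to $a$, so that $\psi(a)\equiv a-o\pmod q$. For an edge inside $B_{r+1}$ with label $c$, the integer $\psi(a^+)-\psi(a^-)-c$ is short and divisible by $q$, and so it is zero. Put $\psi(B_{r+1})$ into a set $A$, delete $B_r$ from the graph, and repeat until no vertex is left. Every edge lies inside $B_{r+1}$ in the round in which its first end is deleted. Hence $S\subseteq A-A$, and $\lvert A\rvert\leq(2n)^{1/\rho}\lvert A'\rvert$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Apply Lemma~\ref{lem:hash} to the set in~\eqref{eq:S}, with
\[
\rho=\left\lceil\frac{2\ln(2n)}{\beta k}\right\rceil=O(\log(N/k)).
\]
Then $(2n)^{1/\rho}\leq e^{\beta k/2}$ and $2^k\leq Q\leq2^{O(k\log^2(N/k))}$. By Lemma~\ref{lem:basis}, a satisfiable formula gives $S'\subseteq X'+Y'$ with $X',Y'\subseteq[Q]$ and $\lvert X'\rvert+\lvert Y'\rvert\leq6T$, while a $\gamma$-far formula gives $\diff(S')=\Omega(e^{\beta k/2}T/k^2)$. As before, this is a gap reduction for both basis problems, now of order $2$ with $\sigma=Q$.

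For the corridor, let $\Delta=1$, $L=\delta=Q$ and $m=5Q$. For every $c\in S'$ create a job with offset $c$, release time $3Q-1$ and deadline $4Q+1$. If $t_c(x)$ lies in this window, then $x$ and $x+c$ lie between $2Q-1$ and $4Q+1$, so Lemma~\ref{lem:crossing} applies. In any schedule the indices of the cancelled paths form a difference basis of $S'$, and thus $\OPT\geq\diff(S')$.

If $c=x+y$ with $x\in X'$ and $y\in Y'$, then $t_c(3Q-x)=(7Q+y-x)/2$ lies between $3Q$ and $4Q$. The job can be centred at this time, and then it cancels only $\ell^u_{3Q-x}$ and $\ell^d_{3Q+y}$. So $\OPT\leq6T$ for a satisfiable formula. This is again a gap reduction of order $2$, and Lemma~\ref{lem:parameters} completes the proof.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}

We have shown that the second direction of travel turns corridor maintenance from a polynomially solvable problem into one with no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, and no subpolynomial approximation under Gap-ETH. The same bounds hold for
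\begin{enumerate}
\item smallest additive bases and difference bases, and
\item smallest unions of translates, even for pseudo-polynomial algorithms.
\end{enumerate}
Our reductions create a gap in the optimal value. So the bounds also apply to the integrality gap of every relaxation that can be set up and solved in polynomial time.

The exponent in Theorem~\ref{thm:corridor}(iv) depends on the running time of the algorithm, as it does for label cover in~\cite{Dinur16}. On the positive side we have Proposition~\ref{prop:upper}, and the trivial basis $S\cup\{0\}$ is within a factor $O(\sqrt{\lvert S\rvert})$ of the optimum.

\begin{problem}
Is there a fixed $\varepsilon>0$ for which the ratio $\sigma^\varepsilon$ cannot be achieved in polynomial time, under a standard hypothesis? What are the best achievable exponents for the corridor and for additive bases?
\end{problem}

For constant $k$, Lemma~\ref{lem:hash} produces integers of quasi-polynomial size. For this reason statement~(i) is missing from Theorem~\ref{thm:small}.

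\begin{problem}
Is it NP-hard, under deterministic reductions, to approximate the smallest additive basis within every constant factor when the integers are given in unary?
\end{problem}

\end{document}
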